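# Estimation of the Lipschitz Constant of a Subanalytic Function at a Near-Parametric Rate in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wood and Zhang estimate a Lipschitz constant by fitting a curve to the upper tail of a sample of random slopes. The usual error bounds for such estimators are powers of the sample size $N$ whose exponent tends to zero as the dimension $d$ grows. We show that this loss is avoidable. We give one estimator, using only the $N$ slopes, which works for every subanalytic Lipschitz function on a compact convex subanalytic domain. Almost surely, for all large $N$, it is at least the Lipschitz constant and exceeds it by at most $N^{-1/2}(\log N)^C$, where $C$ depends on the function. For independent uniform points in a cube of dimension $d\ge6$, no estimator based on the slopes can improve the exponent $1/2$ or avoid a logarithmic power growing with $d$. We also treat estimation of the global maximum from randomly sampled values. For analytic functions with a unique, nondegenerate, interior maximiser and $d\ge5$, the optimal rate is $N^{-1/2}(\log N)^{d/2-2}$, in place of the classical $N^{-2/d}$.

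**Key words:** Global optimisation, Lipschitz constant, endpoint estimation, subanalytic function, Müntz polynomials, optimal rate

## 1. Introduction

A Lipschitz optimisation algorithm needs an upper bound for the Lipschitz constant $M$ of the objective function $g$, and it needs that bound to be tight. Strongin [15] multiplied the largest observed slope by a fixed factor, but Hansen *et al.* [9] showed that no factor is safe. Wood and Zhang [18] regarded $M$ as the upper endpoint of the distribution of a random slope, and estimated it by fitting a Reverse Weibull distribution. Their theory covers smooth functions of one variable. The CLEVER score [17] applies the idea to gradient norms of neural networks, and de Haan [4] had earlier used sampled function values in a similar way to estimate a global optimum.

How much can be gained by such curve fitting? Suppose that an observation falls within $t$ of the endpoint with probability of order $t^k$. Existing estimators are of two kinds. The first uses a bounded number of the largest observations. Its error has order $N^{-1/k}$, which is no better than that of the sample maximum [4, 19]. The second, due to Hall [8], uses a growing number. For $k>2$ and a tail $t^k(a_0+O(t))$, balancing its bias and variance gives the order $N^{-2/(k+2)}$. Bias corrections are available under further conditions [12], and the rate $N^{-1/2}$ is available when the distribution lies in a known parametric family [14].

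The difficulty is that $k$ grows with the dimension. At a nondegenerate interior maximum it is $d/2$ for values and $(3d-1)/2$ for slopes. The resulting rate $N^{-2/d}$ is a standard expression of the curse of dimensionality in random search; see [19] and, recently, [11].

We prove that the exponent need not depend on the dimension at all. One estimator has one-sided error at most $N^{-1/2}(\log N)^C$ for every subanalytic $g$. It is not told $d$, $k$ or the nature of the set on which the extremum occurs. The class includes all functions analytic near the domain and is closed under composition, maxima and minima. It therefore includes ReLU, sigmoid and softmax networks on a box. We also prove lower bounds. These determine the power of the logarithm exactly for values and gradient norms with regular tails.

The idea is as follows. By a theorem of Comte, Lion and Rolin [3], the tail is a convergent series in fractional powers of $t$ and powers of $\log t$. Misplacing the endpoint by $h$ adds a term proportional to $ht^{k-1}$, whose exponent is lower than any in the series. Classical Müntz theory [1] shows that $n$ higher powers can imitate this term only to within a power of $1/n$, whereas truncating the series after $n$ terms costs an exponentially small amount. We take $n$ of order $\log N$. A similar choice of degree occurs in the extrapolation of analytic functions [5], and the device of maximising a functional over a confidence band goes back at least to Donoho [6].

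Two restrictions should be kept in mind. The constants depend on $g$, so there is no conflict with worst-case lower bounds such as those of [10]. Also, our lower bounds concern estimators which, like those of [4, 17, 18], discard the locations of the evaluations.

Section 2 describes the method and Section 3 gives examples. The main theorem is proved in Section 4, and optimality is treated in Section 5. Section 6 lists open questions.

## 2. The Method

Let $D\subset\mathbf R^d$ be compact and convex with nonempty interior, and let $g:D\to\mathbf R$ be Lipschitz for the Euclidean norm. Given $\delta>0$, choose $(X,Y)$ uniformly on $\{(x,y)\in D\times D:|x-y|\le\delta\}$ and form the *slope*

$$S=\frac{|g(X)-g(Y)|}{|X-Y|}.$$

Any chord can be divided into chords shorter than $\delta$, one of which is at least as steep. Hence the upper endpoint $M$ of the distribution of $S$ is the least Lipschitz constant of $g$.

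With $X$ uniform on $D$, we also consider the *gradient norm* $S=|\nabla g(X)|$, which has the same endpoint, and the *value* $S=g(X)$, whose endpoint is the global maximum. In every case $M$ denotes the endpoint and

$$V(t)=\mathbf P(S>M-t)$$

is called the *tail*. It vanishes for $t\le0$.

For a simple example take $g(x)=x_1$ on the unit ball of $\mathbf R^7$. The direction of $X-Y$ is uniform, so the slope has density $\frac{15}{8}(1-s^2)^2$ on $[0,1]$, and

$$V(t)=\tfrac52t^3-\tfrac{15}{8}t^4+\tfrac38t^5\qquad(0\le t\le1).$$

The largest slope falls short of $M=1$ by about $N^{-1/3}$. Measured from a trial endpoint $1+h$, however, the tail is $V(t-h)$, and this contains the term $-\frac{15}{2}ht^2$. That term is present throughout the sample, not only in its top few members.

We now define the curves to be fitted. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. For an integer $K\ge4$, let $\mathcal W_K$ consist of the functions $W$ on $(-\infty,2/K]$ which vanish for $t\le0$ and for $t>0$ have the form

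$$W(t)=\sum_{\lambda=k,\;k+1/q,\;k+2/q,\;\dots}t^\lambda P_\lambda(\log t).\tag{1}$$

Here $q\le K$ and $qk$ are positive integers, $k\le K$, the $P_\lambda$ are polynomials of degree at most $K$, and

$$\|P_k\|\ge1/K,\qquad\sum_\lambda(4/K)^\lambda\|P_\lambda\|\le K.\tag{2}$$

We call $k$ the *exponent* of $W$ and $P_k$ its *leading polynomial*. On restricting the domain, $\mathcal W_K\subset\mathcal W_{K+1}$. We say that $V$ *has order* $K$ if its restriction to $(-\infty,2/K]$ lies in $\mathcal W_K$.

**Step 1: Sample the slopes.** *Draw independent copies $S_1,\dots,S_N$ of $S$. If the two largest are equal, return their common value. Otherwise put*

$$G_N(s)=\frac1N\#\{i:S_i>s\},\qquad\epsilon_N=\Big(\frac{\log N}{N}\Big)^{1/2}.$$

**Step 2: Fit the tail.** *Call $(m,W)\in\mathbf R\times\mathcal W_K$ a fit of order $K$ if*

$$|W(m-s)-G_N(s)|\le\epsilon_N\quad\textit{for all }s\ge m-2/K.$$

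*Let $\hat M_K$ be the supremum of $m$ over these fits.*

**Step 3: Choose the order.** *Let $\hat K$ be the least $K$ for which there is a fit.*

**Output:** *The estimate is $\hat M=\hat M_{\hat K}$.*

A fit always exists, as we see by taking $W(t)=t^K$ with $K$ and $m$ large. For small $N$ the estimate may be $+\infty$. Once $K$, $m$, $q$, $k$ and the signs of the coefficients of $P_k$ are fixed, Step 2 is a convex feasibility problem in the coefficients. The dimension $d$ appears nowhere in the procedure.

## 3. Examples

Call the tail *regular* if $V(t)=t^ka(t)$ for small $t>0$, where $k>0$ is rational, $a$ is analytic at $0$ and $a(0)>0$. Proposition 5 shows that unique, nondegenerate, interior extrema of analytic functions give regular tails. Table I compares the rates in this case. Its last column refers to the refinement of $\hat M$ given in Theorem 7.

TABLE I. Order of the error at a nondegenerate interior extremum of an analytic function.

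| Observation | $k$ | Sample maximum | Hall's estimator | Theorem 7 |
|---|---|---|---|---|
| Slope, $d\ge2$ | $(3d-1)/2$ | $N^{-2/(3d-1)}$ | $N^{-4/(3d+3)}$ | $N^{-1/2}(\log N)^{(3d-5)/2}$ |
| Value or gradient norm, $d\ge5$ | $d/2$ | $N^{-2/d}$ | $N^{-4/(d+4)}$ | $N^{-1/2}(\log N)^{d/2-2}$ |

The logarithms in (1) are needed. Let $D$ be the product of two copies of the simplex $\{x\in\mathbf R^3:x_i\ge0,\ \sum x_i\le1\}$, and sample the values of $g(x)=-(x_1+x_2+x_3)(x_4+x_5+x_6)$. The cubes of the two factors are independent and uniform on $[0,1]$, so

$$V(t)=t^3(1-3\log t).$$

This tail is not asymptotic to a pure power, and the second-order condition behind Hall's rate fails. Theorem 2 applies without change.

When $k<2$, as in the one-variable theorem of [18], the sample maximum is already more accurate than $N^{-1/2}$. The fit eventually identifies $k$ exactly, so this case can be recognised from the data.

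## 4. The Tail Condition

The method requires $V$ to have finite order. We obtain this from the following known result. For subanalytic sets and their closure properties see [7].

PROPOSITION 1. *Let $E\subset\mathbf R\times\mathbf R^n$ be bounded and subanalytic, and let $v(t)$ be the Lebesgue measure of $\{x:(t,x)\in E\}$. There are integers $q\ge1$ and $j_0$, a number $\rho>0$, and polynomials $P_j$ of bounded degree, such that $\sum_j\rho^{j/q}\|P_j\|<\infty$ and*

$$v(t)=\sum_{j\ge j_0}t^{j/q}P_j(\log t)\qquad(0<t<\rho).$$

Indeed, it is proved in [3] that $v$ is a polynomial in finitely many globally subanalytic functions and their logarithms. Each such function of one variable is a convergent Puiseux series to the right of $0$.

Our main result is the following. Parts (2) and (3) hold for any bounded random variable $S$.

THEOREM 2. *(1) Suppose that $D$ and the graph of $g$ are subanalytic, and that $S$ is a slope, a gradient norm or a value. Then either $S$ has an atom at $M$, or $V$ has finite order.*

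*(2) If $S$ has an atom at $M$, or $V$ has finite order, there is a constant $C$ such that almost surely, for all large $N$,*

$$M\le\hat M\le M+N^{-1/2}(\log N)^C.$$

*In the second case, almost surely for all large $N$, $\hat K$ is the least order of $V$. Moreover every fit of that order has the same exponent as $V$, and a leading polynomial within $N^{-1/2}(\log N)^C$ of that of $V$.*

*(3) For each $K$ there are $C$ and $N_0$, depending only on $K$, such that if $V$ has order $K$ and $N\ge N_0$, then*

$$\mathbf P\big(M\le\hat M_K\le M+N^{-1/2}(\log N)^C\big)\ge1-2N^{-2}.$$

The proof rests on two lemmas. The first says that the first term of a convergent series of type (1) cannot be hidden by the later terms. Constants $C$ and $c$ are positive and may change from line to line.

LEMMA 3. *Let $f(t)=\sum_{j\ge0}t^{\lambda+j/q}P_j(\log t)$ on $(0,1]$, where $0\le\lambda\le\Lambda$, $\deg P_j\le L$ and $\|P_j\|\le B\theta^j$ with $0<\theta<1$. If $\int_0^1f^2\le\epsilon^2$ with $0<\epsilon\le1/3$, then*

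$$\|P_0\|\le C\epsilon(\log1/\epsilon)^C,$$

*where $C$ depends only on $q,\Lambda,L,B$ and $\theta$.*

*Proof.* For $\mu\ge0$, and $u\in L^2(0,1)$ continuous on $(0,1]$, define

$$y(t)=t^{-\mu-1}\int_0^tu(s)s^\mu\,ds,\qquad U_\mu u=u-(2\mu+1)y.$$

Then $u=ty'+(\mu+1)y$ and $U_\mu u=ty'-\mu y$, so

$$u^2-(U_\mu u)^2=(2\mu+1)(ty^2)'.$$

By the Cauchy–Schwarz inequality, $ty^2\to0$ as $t\to0$. Integrating shows that $U_\mu$ does not increase the $L^2$ norm. (For $\mu=0$ this is a well-known property of the Cesàro operator [2].)

Direct calculation gives $U_\mu t^z=\frac{z-\mu}{z+\mu+1}t^z$ for $z>-1/2$. Write $\lambda_j=\lambda+j/q$ and, for $n\ge2$, put

$$U=\prod_{j=1}^nU_{\lambda_j}^{L+1},\qquad b(z)=\prod_{j=1}^n\Big(\frac{z-\lambda_j}{z+\lambda_j+1}\Big)^{L+1}.$$

Differentiating $Ut^z=b(z)t^z$ with respect to $z$, we find for $\deg P\le L$ that

$$U\big(t^zP(\log t)\big)=t^z\big(b(z+\partial)P\big)(\log t),\qquad b(z+\partial)P=\sum_{i=0}^L\frac{b^{(i)}(z)}{i!}P^{(i)}.$$

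Hence $U$ annihilates the terms of $f$ with $1\le j\le n$. The sum of the terms with $j>n$ has $L^2$ norm at most $C\theta^n$, and so does its image under $U$. The $L^2$ norm of $t^\lambda P(\log t)$ is equivalent to $\|P\|$, uniformly for $0\le\lambda\le\Lambda$. Therefore

$$\|b(\lambda+\partial)P_0\|\le C(\epsilon+\theta^n).$$

On the complex disc $|z-\lambda|\le1/(2q)$ we have

$$\Big|\frac{z+\lambda_j+1}{z-\lambda_j}\Big|=\Big|1+\frac{2z+1}{\lambda_j-z}\Big|\le1+\frac Cj,$$

so $|1/b(z)|\le Cn^C$ there. By Cauchy's estimates the operator $(1/b)(\lambda+\partial)$, which inverts $b(\lambda+\partial)$ on polynomials of degree at most $L$, has norm at most $Cn^C$. Thus $\|P_0\|\le Cn^C(\epsilon+\theta^n)$. Now take the least $n\ge2$ with $\theta^n\le\epsilon$. ∎

The second lemma says that two curves which nearly agree have nearly the same endpoint.

LEMMA 4. *For each $K$ there are $\epsilon_0>0$ and $C$ with the following property. Let $A,B\in\mathcal W_K$, $h\ge0$ and $0<\epsilon\le\epsilon_0$, and suppose that*

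$$|B(u)-A(u-h)|\le\epsilon\quad\textit{for all }u\le2/K.$$

*Then $A$ and $B$ have the same exponent, and their leading polynomials $P^A,P^B$ satisfy*

$$h+\|P^A-P^B\|\le\epsilon(\log1/\epsilon)^C.$$

*Proof.* All exponents which occur are multiples of $1/K!$. Fix $0<\eta\le1/K$. Replacing $t$ by $\eta t$ multiplies $P_\lambda$ by $\eta^\lambda$ and translates its variable by $\log\eta$. By (2), the new polynomials decay geometrically. So Lemma 3 applies on $(0,\eta]$ to $B$, and to the combinations of $A$, $B$ and $B'$ used below, with constants depending only on $K$ and $\eta$.

In particular $\sup_{(0,\eta]}|B|\ge c(K,\eta)>0$, because $\|P^B\|\ge1/K$. But $|B(u)|\le\epsilon$ for $u\le\min(h,2/K)$. Hence $h<\eta$ once $\epsilon$ is small. By decreasing $\epsilon_0$ we may therefore assume that $h\le1/K$, and that $h$ is as small as we please.

Termwise differentiation, using (2) and $\lambda\ge1/K$, gives $|B'(t)|\le C/t$ and $|B''(t)|\le C/t^2$ on $(0,2/K]$. Put $u=t+h$ in the hypothesis. By Taylor's theorem, for $0<t\le1/K$,

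$$t\,|A(t)-B(t)|\le C(\epsilon+h),\tag{3}$$

$$t^2\,|A(t)-B(t)-hB'(t)|\le C(\epsilon+h^2).\tag{4}$$

If the exponents differed, the first polynomial in the series for $t(A-B)$ would be $P^A$ or $-P^B$, of norm at least $1/K$. For small $\epsilon+h$ this contradicts (3) and Lemma 3. So $A$ and $B$ have a common exponent $k$.

The series for $t^2(A-B-hB')$ now begins with

$$-h\,t^{k+1}\big((k+\partial)P^B\big)(\log t),$$

since every power in $t^2(A-B)$ is at least $k+2$. As $k\ge1/K$, the operator $k+\partial$ has a bounded inverse on polynomials of degree at most $K$. Thus $\|(k+\partial)P^B\|\ge c$.

Apply Lemma 3 to (4). If $h^2>\epsilon$, we obtain $h\le Ch^2(\log1/h)^C$, which is false for small $h$. Hence $h^2\le\epsilon$, and the same lemma gives $h\le C\epsilon(\log1/\epsilon)^C$. Substituting this in (3) and using Lemma 3 once more bounds $\|P^A-P^B\|$. Constant factors are absorbed by increasing the power $C$. ∎

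*Proof of Theorem 2.* (1) For slopes, $V(t)$ is a constant multiple of the measure of the fibre at $t$ of the bounded subanalytic set

$$\{(t,x,y)\in(0,1)\times D\times D:\ |x-y|\le\delta,\ |g(x)-g(y)|>(M-t)|x-y|\}.$$

Values and gradient norms are treated in the same way, the gradient of $g$ being bounded and subanalytic where it exists. So Proposition 1 applies to $V$.

Since $V(t)>0$ for $t>0$, the series has a first nonzero term $t^kP_k(\log t)$, and $V$ is asymptotic to that term as $t\to0^+$. If there is no atom at $M$, then $V(t)\to0$, so $k>0$. The conditions defining $\mathcal W_K$ then hold for all large $K$.

(3) The Dvoretzky–Kiefer–Wolfowitz inequality, in the form given by Massart [13], states that

$$\mathbf P\Big(\sup_s|G_N(s)-\mathbf P(S>s)|>\epsilon\Big)\le2e^{-2N\epsilon^2}.$$

Let $\Omega_N$ be the event that this supremum is at most $\epsilon_N$. Its probability is at least $1-2N^{-2}$. On $\Omega_N$ the pair $(M,V)$ is a fit of order $K$, so $\hat M_K\ge M$.

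If $(m_1,A)$ and $(m_2,B)$ are fits of order $K$ with $h=m_2-m_1\ge0$, then $|B(u)-A(u-h)|\le2\epsilon_N$ for $u\le2/K$. Apply Lemma 4, with $(M,V)$ as one of the two fits. On $\Omega_N$, for $N\ge N_0$, every fit $(m,W)$ of order $K$ satisfies

$$|m-M|\le N^{-1/2}(\log N)^C.\tag{5}$$

It also has the exponent of $V$, and its leading polynomial differs from that of $V$ by at most the same amount. This proves (3).

(2) If there is an atom at $M$, two observations eventually equal $M$, and Step 1 returns $M$.

Otherwise let $K^*$ be the least order of $V$. The distribution has no atoms near $M$, so almost surely the two largest observations are eventually distinct. By the Borel–Cantelli lemma, $\Omega_N$ occurs for all large $N$, and then $\hat K\le K^*$.

Suppose that for some $K<K^*$ there are fits $(m_N,W_N)$ of order $K$ for infinitely many $N$. They are also fits of order $K^*$, so $m_N\to M$ by (5). Pass to a subsequence along which $q$ and $k$ are constant and each $P_\lambda$ converges. The conditions (2) pass to the limit, and they ensure that $W_N$ converges uniformly on $(-\infty,2/K]$ to a continuous $W\in\mathcal W_K$. Then

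$$W(M-s)=\mathbf P(S>s)$$

for $s>M-2/K$, and also at $s=M-2/K$ by right continuity. So $V$ has order $K$, a contradiction.

Hence $\hat K=K^*$ eventually, and the assertions follow from the proof of (3). ∎

The next two propositions justify the exponents in Table I, and show that at a nondegenerate extremum smoothness can replace analyticity at the cost of an arbitrarily small power of $N$.

PROPOSITION 5. *Let $g\in C^1(D)$.*

*(1) Suppose that $g$ has a unique maximiser, which is interior, that $g$ is analytic near it, and that the Hessian there is nonsingular. Then the values have a regular tail with $k=d/2$.*

*(2) Suppose that $|\nabla g|$ has a unique maximiser $z^*$, which is interior, that $g$ is analytic near $z^*$, and that the Hessian of $|\nabla g|^2$ at $z^*$ is nonsingular. Then the gradient norms have a regular tail with $k=d/2$, and the slopes have a regular tail with $k=(3d-1)/2$.*

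*If "analytic" is replaced by "$C^\infty$", then with the same $k$ there are $a_0>0,a_1,\dots$ such that, for every $J$,*

$$V(t)=t^k\big(a_0+a_1t+\dots+a_{J-1}t^{J-1}+O(t^J)\big).\tag{6}$$

*Proof.* Let $\Psi$ be analytic near $0\in\mathbf R^n$ with a nondegenerate minimum $\Psi(0)=0$. Let $w$ be analytic and positive, and let $b\ge0$ be an integer. For unit vectors $\omega$ and small $\tau$, the implicit function theorem gives a positive analytic $R(\tau,\omega)$ with $\Psi(\tau R\omega)=\tau^2$. By uniqueness, $R(-\tau,-\omega)=R(\tau,\omega)$. In polar coordinates, for $\tau>0$,

$$\int_{\Psi<\tau^2}|\xi_1|^bw(\xi)\,d\xi=\tau^{n+b}\int_{|\omega|=1}|\omega_1|^b\int_0^{R(\tau,\omega)}v^{n+b-1}w(\tau v\omega)\,dv\,d\omega.$$

The double integral is analytic and even in $\tau$, and positive at $0$. With $t=\tau^2$ we obtain a regular tail of exponent $(n+b)/2$. For smooth data the double integral is smooth and even, which gives (6). Taking $n=d$ and $b=0$ settles values and gradient norms.

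For slopes, write the two points as $z\mp r\theta$ with $|\theta|=1$. Then $S=|\Phi|$, where

$$\Phi(r,z,\theta)=\tfrac12\int_{-1}^1\langle\nabla g(z+ur\theta),\theta\rangle\,du.$$

By compactness, $|\Phi|$ is near $M$ only when $(r,z,\theta)$ is near $(0,z^*,\pm\theta^*)$, where $\theta^*=\nabla g(z^*)/M$. The two signs contribute equally. Near $z^*$ the field $\nu=\nabla g/|\nabla g|$ is Lipschitz, so

$$M-\langle\nabla g(x),\theta\rangle=M-|\nabla g(x)|+\tfrac12|\nabla g(x)|\,|\theta-\nu(x)|^2\ge c\big(|x-z^*|^2+|\theta-\theta^*|^2\big).$$

Averaging along the chord gives $M-\Phi\ge c(r^2/3+|z-z^*|^2+|\theta-\theta^*|^2)$. The minimum of $M-\Phi$ is therefore nondegenerate. The volume element is a constant multiple of $r^{d-1}dr\,dz\,d\theta$, and $\Phi$ is even in $r$. So the calculation above applies with $n=2d$ and $b=d-1$. ∎

PROPOSITION 6. *Given a rational $k>0$ and $\alpha>0$, there is an estimator whose error is almost surely at most $N^{-1/2+\alpha}$ for all large $N$, whenever $V$ satisfies (6) for every $J$.*

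*Proof.* Choose $\gamma>0$ with $\gamma k<\min(\alpha,1/2)$, and put $r=N^{-\gamma}$. Carry out Steps 2 and 3 with $r^{-k}G_N(rs)$ in place of $G_N(s)$, and with tolerance $2r^{-k}\epsilon_N$. Multiply the output by $r$.

Fix $J\ge1/\gamma$ and let $W_N(t)=t^k\sum_{j<J}a_jr^jt^j$ for $t>0$. For some fixed $K$ and all large $N$, we have $W_N\in\mathcal W_K$, and on $\Omega_N$ the pair $(M/r,W_N)$ is a fit. Any fit of least order is also a fit of order $K$. By Lemma 4 the error is at most $r^{1-k}\epsilon_N(\log N)^C$, which is eventually less than $N^{-1/2+\alpha}$. ∎

## 5. The Optimal Rate

For regular tails a one-step correction reduces the power of the logarithm to $k-2$. The corrected estimator is no longer one-sided.

THEOREM 7. *There is an estimator $\tilde M$, depending only on $2N$ independent copies of $S$, such that for every regular tail with exponent $k>2$,*

$$\tilde M-M=O_P\big(N^{-1/2}(\log N)^{k-2}\big).$$

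*Proof.* Apply the method of Section 2 to the first $N$ observations, and condition on them. By Theorem 2 we may assume that $V$ has order $\hat K=K^*$, that the exponent $k$ has been found, and that

$$0\le\hat M-M\le N^{-1/2}(\log N)^C,\qquad|\hat a-a(0)|\le N^{-1/2}(\log N)^C.$$

Here $\hat a$ is the constant term of the leading polynomial of a fit. These statements fail with probability tending to zero. Whenever the construction below is undefined, let $\tilde M$ be the sample maximum.

Work in $L^2((0,1),t^{k-1}dt)$, which contains $1/t$ since $k>2$. Let $\pi_n$ be the projection of $1/t$ onto the polynomials of degree less than $n$, and let $E_n$ be the squared error. The Müntz formula [1, §4.2] states that, for distinct exponents greater than $-1/2$, the distance in $L^2(0,1)$ from $t^\lambda$ to the span of $t^{\lambda_1},\dots,t^{\lambda_n}$ is

$$(2\lambda+1)^{-1/2}\prod_i\frac{|\lambda-\lambda_i|}{\lambda+\lambda_i+1}.$$

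With $\lambda=(k-3)/2$ and $\lambda_i=\lambda+i$, this gives

$$E_n=\frac1{k-2}\prod_{i=1}^n\Big(\frac{i}{i+k-2}\Big)^2\sim\frac{\Gamma(k-1)^2}{k-2}\,n^{-2(k-2)}.$$

Take $n=\lceil\log N\rceil$. Put $\psi=\pi_{2n}-\pi_n$ on $[0,1]$ and $\psi=0$ elsewhere, and let $\sigma^2=E_n-E_{2n}\asymp n^{-2(k-2)}$. Orthogonality gives

$$\int_0^1\psi\,t^{k-1+j}dt=0\ \ (0\le j<n),\qquad\int_0^1\psi\,t^{k-2}dt=\int_0^1\psi^2t^{k-1}dt=\sigma^2.\tag{7}$$

By Markov's inequality for polynomials, $|\psi|\ge\frac12\sup|\psi|$ on an interval of length $cn^{-2}$. Hence (7) implies $\sup|\psi|\le Cn^k\sigma$.

Let $r=1/\hat K$, and let $\bar\psi$ be the mean of $\psi((\hat M-S_i)/r)$ over the remaining $N$ observations. Define

$$\tilde M=\hat M+\frac{\bar\psi}{k(k-1)\,\hat a\,r^{k-1}\sigma^2}.$$

An expansion of type (1) is unique, so (2) applies to the Taylor coefficients of $a$. It follows that $(M-S)/r$ has on $(-\infty,1]$ the density

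$$p(t)=t_+^{k-1}\sum_{j\ge0}p_jt^j,\qquad p_0=ka(0)r^k,\qquad|p_j|\le C3^{-j}.$$

With $h=(\hat M-M)/r$, the variable $(\hat M-S)/r$ has density $p(t-h)$ there. Since $k>2$, the derivative $p'$ has bounded variation, and so

$$\int_0^1|p(t-h)-p(t)+hp'(t)|\,dt\le Ch^2.$$

By (7), $\int\psi p$ and $\int\psi p'-(k-1)p_0\sigma^2$ are both $O(n3^{-n}\sup|\psi|)$. Therefore

$$\mathbf E\bar\psi=-h(k-1)p_0\sigma^2+O\big(N^{-1}(\log N)^C\big).$$

Also $p(t-h)\le Ct^{k-1}$ on $[0,1]$, so the variance of $\bar\psi$ is at most $C\sigma^2/N$. Substitution gives

$$\tilde M-M=(\hat M-M)\Big(1-\frac{a(0)}{\hat a}\Big)+O\big(N^{-1}(\log N)^C\big)+O_P\big(\sigma^{-1}N^{-1/2}\big).$$

The first term is also $O(N^{-1}(\log N)^C)$, and the last has the stated order. ∎

Theorems 2 and 7 concern a fixed function, so the lower bound should also concern a fixed function. Give the real power series $\varphi=\sum\varphi_jt^j$ the norm $\sum2^j|\varphi_j|$, and let $\mathcal U$ be the open ball of radius $1$ about the series $\varphi(t)=t$. Every $\varphi\in\mathcal U$ satisfies $|\varphi|\le2$, $\frac12\le\varphi'\le\frac32$ and $|\varphi''|\le1$ on $[0,1]$. We consider three experiments.

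**(a) Values.** $D$ is the unit ball, $d\ge5$, and $g(x)=4-\varphi(|x|^2)$. Put $\beta=d/2-2$.

**(b) Gradient norms.** $D$ is the simplex $\{x_i\ge0,\ \sum x_i\le1\}$, $d\ge3$, and $g(x)=d^{-1/2}\int_0^{x_1+\dots+x_d}(4-\varphi)$. Put $\beta=d-2$.

**(c) Slopes.** $D=[0,1]^d$, $d\ge6$, and $X,Y$ are independent and uniform. With $b=d-5$ and $\ell(x)=(x_1+\dots+x_b)/b$, let $g(x)=\sqrt b\int_0^{\ell(x)}(4-\varphi)$. Put $\beta=d-5$.

In each case $g$ is analytic near $D$ and $M=4-\varphi(0)$. In (a) and (b) we have $S=4-\varphi(T)$, where $T$ has density $kt^{k-1}$ on $[0,1]$ and $k=\beta+2$. These tails are regular, so in those two cases the next theorem matches Theorem 7.

THEOREM 8. *In each of the three experiments there is $c>0$ with the following property. For any estimators $M_N=M_N(S_1,\dots,S_N)$, and for all $\varphi\in\mathcal U$ outside a meagre set,*

$$\mathbf P_\varphi\big(|M_N-M|>cN^{-1/2}(\log N)^\beta\big)>\tfrac13\quad\textit{for infinitely many }N.$$

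*Proof.* We construct a perturbation which moves $M$ but hardly changes the distribution. Define the Fejér polynomial $f_n$, of degree $n-1$, by

$$f_n(1-\cos2\theta)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2.$$

Then $f_n(0)=1$, and $0\le f_n(t)\le\min\{1,2/(n^2t)\}$ on $[0,2]$. Markov's inequality gives $|f_n'|\le n^2$ there. Put $Q(t)=(1-t)f_n(t)^d$, so that $Q(0)=1$ and $Q(1)=0$.

A polynomial of degree at most $dn$ which is bounded by $1$ on $[0,1]$ is bounded by $e^{Cn}$ on the circle $|t|=4$. So the norm of $Q$ is at most $e^{Cn}$. Take $n=\lfloor c_1\log N\rfloor$, with $c_1$ so small that this norm is at most $N^{1/4}$, and let $h=c_2n^\beta N^{-1/2}$. Then $hQ\to0$ in norm. For each $\varphi\in\mathcal U$ and all large $N$, the series $\varphi_u=\varphi+uQ$ lie in $\mathcal U$ for $0\le u\le h$.

For densities $p_0,p_h$ write $H^2=\int(\sqrt{p_h}-\sqrt{p_0})^2$. We claim that the distributions of $S$ under $\varphi$ and $\varphi_h$ satisfy

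$$H^2\le Ch^2n^{-2\beta},\tag{8}$$

with $C$ independent of $\varphi$.

In (a) and (b), let $p_u$ be the density of $\varphi_u(T)$. The right end of its support is fixed, and at the moving left end it vanishes to order $k-1>1$. Hence $u\mapsto\sqrt{p_u(y)}$ is absolutely continuous for almost every $y$. At $y=\varphi_u(t)$,

$$\partial_u\log p_u(y)=-t^{1-k}\frac{d}{dt}\Big(\frac{t^{k-1}Q(t)}{\varphi_u'(t)}\Big).$$

The Fisher information therefore satisfies

$$I(u)\le C\int_0^1\big(Q^2t^{-2}+Q'^2\big)t^{k-1}dt\le C\int_0^1\big(f_n^{2d}t^{k-3}+n^4f_n^{2d-2}t^{k-1}\big)dt\le Cn^{4-2k}.$$

The last step uses $2<k<2d-2$. By the Cauchy–Schwarz inequality, $H^2\le\frac h4\int_0^hI(u)\,du$, which gives (8).

In (c), condition on the first $b$ coordinates of $X$ and $Y$. Write $|X-Y|^2=\Delta+Z$, where $\Delta$ comes from those coordinates and $Z$ from the last five. Let a bar denote the mean over the interval between $\ell(X)$ and $\ell(Y)$. Then

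$$\log S=\log\big(\sqrt b\,|\ell(X)-\ell(Y)|\big)+\log(4-\bar\varphi)-\tfrac12\log(\Delta+Z).$$

Conditionally, a change in $\varphi$ thus only translates the distribution of $\log S$.

The variable $Z$ is a sum of five independent variables with density $w^{-1/2}-1$ on $(0,1)$, whose Fourier transform is $O(|\xi|^{-1/2})$. So the density $p_Z$ is $C^1$, and it is positive on $(0,5)$. On $(0,1)$ it is a linear combination of $w^{3/2},w^2,\dots,w^4$ with positive first coefficient. Near $5$ it is $(5-w)^9$ times a positive analytic function. Consequently $I_Z=\int p_Z'^2/p_Z$ is finite.

The location family generated by $\log(\Delta+Z)$ has Fisher information

$$\mathbf E\Big(1+(\Delta+Z)\frac{p_Z'(Z)}{p_Z(Z)}\Big)^2\le2+2d^2I_Z.$$

Passing from $\varphi$ to $\varphi_h$ translates $\log S$ by at most $h\bar Q/2$. The conditional value of $H^2$ is therefore at most $Ch^2\bar Q^2$, and the unconditional value is at most its mean. With $\ell_0=\min\{\ell(X),\ell(Y)\}$ we have

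$$0\le\bar Q\le\min\{1,2/(n^2\ell_0)\}^d,\qquad\mathbf P(\ell_0\le t)\le2(bt)^b.$$

Hence $\mathbf E\bar Q^2\le Cn^{-2b}$, and (8) holds in this case too.

We finish with the standard two-point argument [16, Ch. 2] and Baire's theorem. Choose $c_2$ so that (8) gives $NH^2\le1/16$. The distributions of the two samples are then within $1/4$ in total variation, while the two endpoints differ by $h$. Choose $c$ so that $2cN^{-1/2}(\log N)^\beta<h$ for large $N$. The error probabilities in the theorem at $\varphi$ and at $\varphi_h$ then sum to at least $3/4$.

Let $\mathcal E_j$ be the set of $\varphi\in\mathcal U$ for which the error probability is at most $1/3$ for every $N\ge j$. The distribution of $S$ depends continuously on $\varphi$ in total variation. This follows from Scheffé's lemma in (a) and (b), and from the translation bound in (c). Since $M$ is also continuous in $\varphi$, each $\mathcal E_j$ is closed in $\mathcal U$.

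If $\varphi$ were an interior point of $\mathcal E_j$, then $\varphi_h\in\mathcal E_j$ for large $N$, and the two error probabilities would sum to at most $2/3$. So each $\mathcal E_j$ is nowhere dense, and their union is meagre. ∎

## 6. Summary and Future Directions

For every subanalytic objective function, in every dimension, a sample of random slopes yields an eventual over-estimate of the Lipschitz constant with error $N^{-1/2}$ up to a logarithmic factor. The bounds produced by a Lipschitz algorithm supplied with $\hat M$ are therefore almost surely valid for all large $N$. The effect of dimension on the rate passes from the power of $N$ to the power of $\log N$, and Theorem 8 shows that it cannot be removed from there.

Three questions remain. The first is the exact power of the logarithm for slopes, which we have not determined. Theorem 7 gives the upper bound $(3d-5)/2$ at a nondegenerate interior extremum, while our lower bound $d-5$ uses functions whose steepest point is on the boundary. The second is the behaviour at moderate sample sizes. Our constants are not optimised and we have made no numerical tests. The third is to bound the order $K$ in terms of checkable properties of $g$. By Theorem 2(3), any such bound gives a finite-sample upper confidence limit for the Lipschitz constant.
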